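# Structural zeros in discrete graphical models: Generalized inverse covariance matrices beyond triangulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loh and Wainwright showed that a discrete graphical model has a block graph-structured inverse covariance matrix once its variables are augmented by the indicator statistics of all cliques in a triangulation. We study the same matrix for an arbitrary graph and an arbitrary hierarchical family of statistics. Our main theorem shows that an entry can vanish throughout the model only if the family contains a set separating the two statistics in the graph. This determines the generic support exactly for every hierarchical family of cliques of the graph, or of a minimal triangulation. We also prove that no hierarchical augmentation circumvents treewidth: the support graph of the inverse always contains a clique with more vertices than the treewidth, and this bound is attained for every graph. The proofs rest on extracting one coefficient from a power series for a partial covariance.

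## 1. Introduction

Graphical models describe the dependence among many random variables by means of a graph, and in fields such as genetics, image analysis and the social sciences the graph must be learned from data. For Gaussian variables, the missing edges are the zeros of the inverse covariance matrix. This fact underlies both the graphical Lasso [1] and nodewise regression [8].

For discrete variables the correspondence fails in general, but Loh and Wainwright [7] recovered a version of it. They triangulate the graph, form the covariance matrix of the indicator statistics of all resulting cliques, and invert it. By their Theorem 1, the block indexed by two cliques vanishes unless both lie in one maximal clique, in which case it is nonzero for almost all parameters. They deduce that the separator sets of the triangulation suffice to produce the zeros between single vertices. The construction has dimension exponential in the treewidth, and it leaves open what happens for other choices of statistics.

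Later work has treated several related questions. Haslbeck and Waldorp [2] carry the triangulation construction over to mixed models. Zhou and Zhang [12] characterize one conditional independence statement about a binary vector by a block-diagonal Schur complement, using all interactions of the conditioning variables. They also show by example that fewer interactions may not suffice. Tao, Li and Xue [11] compare additive and ordinary conditional independence in Ising models. Kim, Liu and Kolar [4] need sparsity of an inverse covariance matrix of interaction statistics, note that the methods of [7] do not cover it, and examine it numerically. Earlier, Helton, Lasserre and Putinar [3] had related zeros of inverse moment matrices to a property of orthogonal polynomials. To our knowledge, no graphical condition was known to be *necessary* for a zero under a general augmentation.

In this paper we prove such a condition, for every graph, every alphabet size and every hierarchical family of statistics (Theorem 1). It is also sufficient whenever the family consists of cliques of the graph or of a minimal triangulation. The theorem of [7] is the case in which the graph is triangulated and all of its cliques are used. We then show that the dependence on treewidth is intrinsic (Theorem 2).

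The mechanism that produces zeros is that of [7], in the Schur complement form also used in [12]. Our contribution is the converse, which requires ruling out cancellation in the inverse of a large matrix. We use an expansion in vertex activities, a device borrowed from the theory of lattice gases. When only vertex statistics are used, the inverse covariance is essentially the direct correlation function of that theory. Its classical expansion over two-connected graphs (see [5]) anticipates our Corollary 3.

Section 2 fixes notation and gives two motivating examples. Section 3 states the main results and their corollaries, and then proves the two theorems. Section 4 draws consequences for graph selection, and Section 5 discusses what remains open. The remaining proofs are in the Appendix.

## 2. Background and notation

### 2.1. Graphs and separation

Let $G=(V,E)$ be a graph on $p$ vertices. For $C\subseteq V$, let $N(C)$ be the set of vertices outside $C$ with a neighbor in $C$.

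A graph is *triangulated* if it has no chordless cycle of length at least four. Gluing triangulated graphs along a clique gives a triangulated graph and creates no new cliques. A *triangulation* of $G$ is a triangulated graph on $V$ containing $G$. It is *minimal* if its edge set is minimal under inclusion. The *treewidth* $\operatorname{tw}(G)$ is the smallest clique number of a triangulation, minus one.

The maximal cliques of a triangulated graph can be arranged in a *junction tree*, in which the cliques containing any given vertex form a subtree [6]. The intersection of two adjacent cliques is a *separator set*, and it separates the vertices occurring on the two sides of that tree edge.

**Definition 1 (Proper separation).** A set $S$ *separates* $A$ from $B$ in a graph if it meets every path from $A$ to $B$, including paths with one vertex. It does so *properly* if, in addition, $A\not\subseteq S$ and $B\not\subseteq S$.

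The three sets need not be disjoint. Any set separating $A$ from $B$ contains $A\cap B$.

### 2.2. Exponential families and hierarchical statistics

Each variable takes values in $\mathcal X=\{0,\dots,m-1\}$, where $m\ge2$. For $\alpha\in\mathcal X^V$, put
$$[\alpha]=\{s:\alpha_s\neq0\},\qquad I_\alpha(x)=\prod_{s\in[\alpha]}\mathbf 1\{x_s=\alpha_s\}.$$
These functions, including $I_0=1$, form a basis of the real functions on $\mathcal X^V$.

Fix a collection $\mathcal C$ of nonempty cliques of $G$ that includes all vertices and edges. We consider the model
$$q_\theta(x)\propto\exp\Big\{\sum_{[\alpha]\in\mathcal C}\theta_\alpha I_\alpha(x)\Big\}.\tag{2.1}$$
This covers both the pairwise model and the model with all clique interactions. Each $q_\theta$ is Markov with respect to $G$.

A *hierarchical family* is a nonempty collection $\Delta$ of subsets of $V$ that is closed under taking subsets. Its members need not be cliques, and some vertices may lie in no member. Let $\Gamma$ be the inverse of the covariance matrix of
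$$\Psi(X;\Delta)=\big(I_\alpha(X):\ \varnothing\ne[\alpha]\in\Delta\big),\qquad X\sim q_\theta .$$
The inverse exists because $q_\theta>0$. Write $\Gamma(A,B)$ for the block of entries with $[\alpha]=A$ and $[\beta]=B$.

**Definition 2 (Structural zero).** A block is a *structural zero* if it vanishes for every $\theta$. It is *generically full* if all its entries are nonzero for Lebesgue almost every $\theta$.

In both cases $\theta$ ranges over the model (2.1) on $G$ itself. Enlarging $\Delta$ does not enlarge the model.

### 2.3. Two augmentations

**Example 1.** Take a binary model on the cycle $1,2,\dots,6$, and append the single statistic $X_1X_4$ to $X$. Conditioning on $(X_1,X_4)$ breaks the cycle, so the four entries of $\Gamma$ between $\{2,3\}$ and $\{5,6\}$ vanish. Theorem 1 will show that there are no other structural zeros.

**Example 2.** The $r\times r$ grid, $r\ge2$, has treewidth $r$, so the cliques of a triangulation carry at least $m^{r+1}-1$ statistics. A tempting alternative is to use all subsets of the closed neighborhoods $\{s\}\cup N(\{s\})$. This takes at most $m^5p$ statistics and supplies a separator for every nonadjacent pair. One might therefore expect a bounded number of nonzero entries in each row of $\Gamma$. Theorem 2 will show that this fails, for this family and for every other one that includes all the variables.

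## 3. Generalized inverse covariances and separation

### 3.1. Separation and block support

Let $G_\Delta$ be the graph obtained from $G$ by making each member of $\Delta$ a clique.

**Theorem 1 (Separation and block support).** *Consider the model (2.1) on an arbitrary graph $G$. Let $\Delta$ be any hierarchical family, and let $A,B\in\Delta$ be nonempty.*

*(a) If some member of $\Delta$ properly separates $A$ from $B$ in $G_\Delta$, then $\Gamma(A,B)$ is a structural zero.*

*(b) If no member of $\Delta$ properly separates $A$ from $B$ in $G$, or if $A\cup B\in\Delta$, then $\Gamma(A,B)$ is generically full.*

*(c) Suppose that the members of $\Delta$ are cliques of $G$ or, more generally, of one minimal triangulation of $G$. Then $\Gamma(A,B)$ is a structural zero if some member of $\Delta$ properly separates $A$ from $B$ in $G$, and is generically full otherwise.*

The proof is in Section 3.4. To recover Theorem 1 of [7], let $\Delta$ consist of all cliques of a triangulation $\widetilde G$, so that $G_\Delta=\widetilde G$. If $A\cup B\in\Delta$, part (b) applies. Otherwise, the maximal cliques containing $A$ and those containing $B$ form disjoint subtrees of a junction tree. A separator set on the path between these subtrees separates $A$ from $B$ properly, and part (a) applies.

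At the other extreme, suppose that $G$ is $k$-connected and that all members of $\Delta$ have fewer than $k$ vertices. By part (b), $\Gamma$ has no zero entry for almost every $\theta$. For instance, the inverse Fisher information of the Ising model on any 3-connected graph is generically full.

Some restriction on $\Delta$ is needed in part (c). In the cases left open by (a) and (b), the answer can depend on a numerical coincidence.

**Example 3.** Let $m=2$, and let $G$ consist of $k$ disjoint edges $u_iv_i$. For $F\subseteq[k]:=\{1,\dots,k\}$, put
$$T_F=\{v_i:i\in F\}\cup\{u_i:i\notin F\}.$$
Let $\mathcal K$ be a hierarchical family on $[k]$ with $[k]\notin\mathcal K$. Let $\Delta$ consist of the subsets of the sets $T_F$ with $F\in\mathcal K\cup\{[k]\}$. We show in the Appendix that
$$\Gamma(T_\varnothing,T_{[k]})\text{ is a structural zero}\iff\sum_{F\in\mathcal K}(-1)^{|F|}=0.$$
For $k=3$, the sum is zero if $\mathcal K$ is generated by $\{1,2\}$ and $\{2,3\}$, and nonzero if $\mathcal K$ is generated by the three singletons. In both cases $G_\Delta$ is complete, and $T_{\{1\}}$ is a proper separator in $G$.

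### 3.2. Triangulations and separator sets

In the setting of [7], the exceptional set of parameters is in fact empty. This follows from the clique-minus-separator decomposition familiar from decomposable models [6, 7].

**Corollary 1 (Signs).** *Let $\Delta$ consist of all cliques of any triangulation of $G$, and suppose $A\cup B\in\Delta$. For every $\theta$, every entry of $(-1)^{|A|+|B|}\Gamma(A,B)$ is at least $1/\mathbb P(X_{A\cup B}=0)$.*

For graph selection, the blocks of interest are those indexed by single vertices. The next result identifies all hierarchical augmentations for which these blocks display the graph.

**Corollary 2 (Graph-structured vertex blocks).** *Let $\Delta$ be a hierarchical family containing all singletons. The following are equivalent.*

*(i) $\Gamma(\{s\},\{t\})$ is a structural zero for all distinct nonadjacent $s,t$.*

*(ii) $G$ is triangulated, the members of $\Delta$ are cliques of $G$, and $\Delta$ contains the separator sets of a junction tree of $G$.*

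Without augmentation, the support has a simple description. Let $\overline G$ be obtained from $G$ by joining every two vertices that lie on a common cycle.

**Corollary 3 (Vertex statistics).** *Let $\Delta$ consist of the singletons and the empty set. For $s\ne t$, the block $\Gamma(\{s\},\{t\})$ is generically full if $st$ is an edge of $\overline G$, and is a structural zero otherwise.*

### 3.3. Treewidth and arbitrary augmentations

The *support graph* of $\Delta$ joins distinct vertices $s$ and $t$ if some block $\Gamma(A,B)$ with $s\in A$ and $t\in B$ is not a structural zero. For the cliques of a triangulation $\widetilde G$, the support graph is $\widetilde G$. The following result applies also to families outside the scope of Theorem 1(c).

**Theorem 2 (Necessity of treewidth).** *Let $\Delta$ be any hierarchical family containing all singletons.*

*(a) The support graph contains a clique on $\operatorname{tw}(G)+1$ vertices.*

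*(b) For some vertex $s$, at least $\sqrt{\operatorname{tw}(G)}$ of the blocks $\Gamma(\{s\},\{t\})$, $t\neq s$, are not structural zeros.*

*(c) If $\Gamma(A,B)$ is a structural zero whenever $A\cup B\notin\Delta$, then $\Delta$ contains all cliques of some triangulation of $G$.*

An optimal triangulation attains the bound in (a). Thus, for every graph, the smallest possible clique number of the support graph is exactly $\operatorname{tw}(G)+1$. Part (c) says that the zero pattern obtained in [7] cannot be obtained without a triangulation.

### 3.4. Proof of Theorem 1

It is convenient to restore the constant statistic and to allow unnormalized weights. For a positive function $q$ on $\mathcal X^V$, put $\langle f,g\rangle=\sum_xq(x)f(x)g(x)$. Let
$$\mathcal F(\Delta)=\operatorname{span}\{I_\alpha:[\alpha]\in\Delta\}.$$
This is the span of all functions of $x_A$ with $A\in\Delta$.

Let $\Gamma_q^\Delta$ be the inverse Gram matrix of this basis, including $I_0$. For a probability distribution $q$, block inversion shows that deleting the row and column of $I_0$ leaves $\Gamma$. Rescaling $q$ does not affect zeros. If $c_\alpha(f)$ denotes the coefficient of $I_\alpha$ in $f$, then every orthonormal basis $(e_i)$ of $\mathcal F(\Delta)$ satisfies
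$$\Gamma_q^\Delta(\alpha,\beta)=\sum_ic_\alpha(e_i)c_\beta(e_i).\tag{3.1}$$

Suppose that $\Delta$ is partitioned into $\mathcal A$, $\mathcal B$ and a hierarchical family $\Lambda$. Let $R_\Lambda f$ be the residual of $f$ after orthogonal projection onto $\mathcal F(\Lambda)$. The principal submatrix of $\Gamma_q^\Delta$ on $\mathcal A\cup\mathcal B$ is the inverse Gram matrix of the residuals $R_\Lambda I_\alpha$. An invertible matrix is block diagonal exactly when its inverse is, so
$$\Gamma_q^\Delta(\mathcal A,\mathcal B)=0\iff\langle R_\Lambda I_\alpha,R_\Lambda I_\beta\rangle=0\ \text{ whenever }[\alpha]\in\mathcal A,\ [\beta]\in\mathcal B.\tag{3.2}$$

**Proof of part (a).** Let $S\in\Delta$ properly separate $A$ from $B$ in $G_\Delta$. Let $L$ be the union of the components of $G_\Delta-S$ that meet $A$, and put $L'=V\setminus(S\cup L)$. No member of $\Delta$ meets both $L$ and $L'$. Let $\mathcal A$ and $\mathcal B$ consist of the members meeting $L$ and $L'$, respectively, and let $\Lambda$ consist of the subsets of $S$. Then $A\in\mathcal A$ and $B\in\mathcal B$.

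Under $q_\theta$ we have $R_\Lambda f=f-\mathbb E[f\mid X_S]$. Since $X_L$ and $X_{L'}$ are independent given $X_S$, the right side of (3.2) holds. ∎

We turn to part (b). A *pairwise weight* on $G$ is a product of positive functions, each depending on one vertex or on the two ends of one edge. After normalization it belongs to the model (2.1). We write $\equiv0$ for vanishing at all pairwise weights on the graph in question.

When $m=2$, we identify configurations and indices with subsets of $V$, so that $I_A(T)=\mathbf 1\{A\subseteq T\}$. The following lemma is the core of the proof.

**Lemma 1.** *Let $m=2$, let $\Lambda$ be a hierarchical family, and let $A,B\subseteq V$. If no member of $\Lambda$ separates $A$ from $B$ in $G$, then $\langle R_\Lambda I_A,R_\Lambda I_B\rangle\not\equiv0$.*

*Proof.* Use the weights
$$q(T)=\prod_{s\in T}z_s\prod_{e\in E,\ e\subseteq T}w_e,\qquad z_s,w_e>0.$$
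Then $\rho:=\langle R_\Lambda I_A,R_\Lambda I_B\rangle$ is a rational function of $(z,w)$. We show that it has a Taylor expansion at the origin in which the monomial
$$q(V)=\prod_{s\in V}z_s\prod_{e\in E}w_e$$
has coefficient one. This suffices, since a nonzero rational function cannot vanish on the whole positive orthant.

*Step 1: an interpolation basis.* For $S\in\Lambda$, define
$$\ell_S=\sum_{U\in\Lambda,\ U\supseteq S}(-1)^{|U\setminus S|}I_U.$$
We have $\ell_S(T)=0$ unless $S\subseteq T$. Since $\Lambda$ is hierarchical, $\ell_S(T)=\mathbf 1\{S=T\}$ for $T\in\Lambda$. Hence the $\ell_S$ form a basis of $\mathcal F(\Lambda)$. Their Gram matrix is $D+M$, where
$$D=\operatorname{diag}\big(q(S):S\in\Lambda\big),\qquad M_{SS'}=\sum_{T\notin\Lambda}q(T)\ell_S(T)\ell_{S'}(T).$$
Put $a_S=\sum_{T\supseteq A}q(T)\ell_S(T)$ and $b_S=\sum_{T\supseteq B}q(T)\ell_S(T)$. Then
$$\rho=\sum_{T\supseteq A\cup B}q(T)-a^\top(I+D^{-1}M)^{-1}D^{-1}b.$$

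*Step 2: the expansion.* Each of $A$ and $B$ separates $A$ from $B$. So neither lies in $\Lambda$, and neither does any superset of either.

If $S\in\Lambda$, $T\notin\Lambda$ and $\ell_S(T)\ne0$, then $S\subsetneq T$, so $q(T)/q(S)$ is a nonconstant monomial. Thus $D^{-1}M$ and $D^{-1}b$ have polynomial entries vanishing at the origin. The function $\rho$ is therefore analytic there, and the Neumann series gives its Taylor expansion:
$$\rho=\sum_{k\ge0}(-1)^k\sum q(T_0)\prod_{i=1}^k\ell_{S_i}(T_{i-1})\,\ell_{S_i}(T_i)\,\frac{q(T_i)}{q(S_i)}.\tag{3.3}$$
The inner sum is over $T_0,\dots,T_k\notin\Lambda$ and $S_1,\dots,S_k\in\Lambda$ such that
$$A\subseteq T_0,\qquad B\subseteq T_k,\qquad S_i\subseteq T_{i-1}\cap T_i.$$
Each summand is an integer multiple of a monomial.

*Step 3: the coefficient of $q(V)$.* Suppose that a summand with $k\ge1$ has monomial $q(V)$. Comparing exponents of the $z_s$ shows that
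$$T_0,\quad T_1\setminus S_1,\quad\dots,\quad T_k\setminus S_k$$
partition $V$. Comparing exponents of the $w_e$ shows that every edge of $G$ lies inside some $T_i$.

Put $W=T_1\cup\dots\cup T_k$. If $s\in T_0\cap T_i$ with $i\ge1$, the partition property forces $s\in S_i\subseteq T_{i-1}$. Repeating this argument gives $s\in S_1$. Hence $T_0\cap W\subseteq S_1$.

A path from $A$ to $B$ starts in $T_0$ and ends in $W$, and each of its edges lies inside $T_0$ or inside $W$. Its first vertex in $W$ therefore also lies in $T_0$, and so in $S_1$. Thus $S_1\in\Lambda$ separates $A$ from $B$, contrary to hypothesis.

The only contribution to $q(V)$ in (3.3) is therefore the term with $k=0$ and $T_0=V$. Its coefficient is one. ∎

Together with (3.2), Lemma 1 produces a nonzero entry somewhere in a rectangle $\mathcal A\times\mathcal B$. The next three lemmas let us prescribe the entry.

**Lemma 2 (Removing a vertex).** *Suppose that $[\alpha]\cup\{v\}$ and $[\beta]\cup\{v\}$ belong to $\Delta$. Put*
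$$\Delta_v=\{S\subseteq V\setminus\{v\}:S\cup\{v\}\in\Delta\},$$
*and let $\alpha',\beta'$ be the restrictions of $\alpha,\beta$ to $V\setminus\{v\}$. If $\Gamma^{\Delta_v}(\alpha',\beta')\not\equiv0$ on $G-v$, then $\Gamma^\Delta(\alpha,\beta)\not\equiv0$ on $G$.*

*Proof.* Choose a pairwise weight $q'$ on $G-v$ at which the first entry is nonzero. Put $q(x)=\pi(x_v)q'(x_{V\setminus\{v\}})$, where $\pi(0)=\varepsilon$ and $\pi(j)=(1-\varepsilon)/(m-1)$ for $j\ne0$.

Let $\Delta'$ consist of the members of $\Delta$ avoiding $v$, and let $\mathcal H$ be the space of functions of $x_v$ with mean zero under $\pi$. There is an orthogonal decomposition
$$\mathcal F(\Delta)=\mathcal F(\Delta')\oplus\big(\mathcal H\otimes\mathcal F(\Delta_v)\big).$$
By (3.1),
$$\Gamma^\Delta_q(\alpha,\beta)=\mathbf 1\{\alpha_v=\beta_v=0\}\,\Gamma^{\Delta'}_{q'}(\alpha',\beta')+\gamma_\varepsilon\,\Gamma^{\Delta_v}_{q'}(\alpha',\beta'),$$
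where $\gamma_\varepsilon=\sum_ic_{\alpha_v}(h_i)c_{\beta_v}(h_i)$ for an orthonormal basis $(h_i)$ of $\mathcal H$.

The functions $\mathbf 1\{x_v=j\}/\sqrt{\pi(j)}$ form an orthonormal basis of $\mathcal H\oplus\mathbb R$. All coefficients of $\mathbf 1\{x_v=0\}=1-\sum_{j\ne0}\mathbf 1\{x_v=j\}$ are $\pm1$. Hence $\gamma_\varepsilon=\pm1/\varepsilon+O(1)$ as $\varepsilon\to0$, and the entry is nonzero for small $\varepsilon$. ∎

Write $\Gamma^\circ$ for the matrix associated with the same $G$ and $\Delta$ when $m=2$.

**Lemma 3 (Enlarging the alphabet).** *If $\Gamma^\circ(A,B)\not\equiv0$, then $\Gamma^\Delta(A,B)\not\equiv0$ for every $m$. If also $A\cap B=\varnothing$, then some pairwise weight makes every entry of that block nonzero.*

*Proof.* Let $Y$ follow a binary pairwise distribution for which $\Gamma^\circ(A,B)\neq0$. Obtain $X$ by replacing each coordinate equal to $1$ with an independent uniform element of $\{1,\dots,m-1\}$. The law $q$ of $X$ is pairwise on $G$.

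For $U\in\Delta$, put $Y^U=\prod_{s\in U}Y_s=\sum_{[\alpha]=U}I_\alpha(X)$. Define $f=\sum_{U\in\Delta}\Gamma^\circ(U,B)Y^U$, which lies in $\mathcal F(\Delta)$. If $[\beta]=U\in\Delta$, conditioning on $Y$ gives
$$\mathbb E[fI_\beta]=(m-1)^{-|U|}\,\mathbb E[fY^U]=(m-1)^{-|B|}\,\mathbf 1\{U=B\}.$$
Multiplying this vector of inner products by the inverse Gram matrix recovers the coefficients of $f$. For $[\alpha]=A$, this gives
$$\Gamma^\circ(A,B)=(m-1)^{-|B|}\sum_{[\beta]=B}\Gamma^\Delta_q(\alpha,\beta),$$
which proves the first claim.

Permuting the nonzero states at any vertex preserves $q$ and permutes the basis $(I_\alpha)$. If $A\cap B=\varnothing$, these permutations act transitively on the entries of the block. The entries are then all equal, and hence all nonzero. ∎

**Lemma 4 (Passing to supersets).** *Let $m=2$ and $A,B\in\Delta$. Suppose that no vertex $v$ has both $A\cup\{v\}\in\Delta$ and $B\cup\{v\}\in\Delta$. If $\Gamma^\circ(A,B)\equiv0$, then $\Gamma^\circ(A',B')\equiv0$ for all members $A'\supseteq A$ and $B'\supseteq B$ of $\Delta$.*

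*Proof.* By hypothesis, every member containing $A$ is disjoint from every member containing $B$. In particular, $Z=(A'\setminus A)\cup(B'\setminus B)$ is disjoint from $A\cup B$.

Let $\tau$ exchange the states $0$ and $1$ at the vertices of $Z$. If $q$ is pairwise, so is $q\circ\tau$. Composition with $\tau$ takes a $q$-orthonormal basis of $\mathcal F(\Delta)$ to a $(q\circ\tau)$-orthonormal basis. The coefficient of $I_A$ in
$$I_U\circ\tau=\prod_{s\in U\setminus Z}x_s\prod_{s\in U\cap Z}(1-x_s)$$
is one if $A\subseteq U\subseteq A\cup Z$, and zero otherwise. For $U\in\Delta$, the disjointness above reduces this condition to $A\subseteq U\subseteq A'$. The same reasoning applies to $B$, so (3.1) yields
$$0=\Gamma^\circ_{q\circ\tau}(A,B)=\sum_{A\subseteq U\subseteq A'}\ \sum_{B\subseteq W\subseteq B'}\Gamma^\circ_q(U,W).$$
Induction on $|A'|+|B'|$ completes the proof. ∎

**Proof of part (b).** The entries of $\Gamma$ are real-analytic in $\theta$, and the zero set of a nonzero real-analytic function has measure zero. It therefore suffices to prove that $\Gamma^\Delta(\alpha,\beta)\not\equiv0$ whenever $[\alpha]=A$ and $[\beta]=B$. We use induction on $|V|$, allowing $A$ and $B$ to be empty. If both are empty, the entry is diagonal and hence positive. This covers the case $V=\varnothing$.

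Suppose first that some $v$ satisfies $A\cup\{v\}\in\Delta$ and $B\cup\{v\}\in\Delta$. We check that the hypothesis of (b) passes to $G-v$, $\Delta_v$, $A\setminus\{v\}$ and $B\setminus\{v\}$.

- If $A\cup B$ is a nonempty member of $\Delta$, choose $v$ in $A\cup B$. Then $(A\cup B)\setminus\{v\}\in\Delta_v$.
- Otherwise, no member of $\Delta$ properly separates $A$ from $B$. If $S\in\Delta_v$ properly separated $A\setminus\{v\}$ from $B\setminus\{v\}$ in $G-v$, then $S\cup\{v\}$ would be such a member.

The induction hypothesis and Lemma 2 settle this case.

Now suppose that there is no such $v$. Then $A$ and $B$ are disjoint and $A\cup B\notin\Delta$, so both are nonempty. Let $\mathcal A$ and $\mathcal B$ consist of the members of $\Delta$ containing $A$ and $B$, respectively. These collections are disjoint, and the remaining members form a hierarchical family $\Lambda$.

A member of $\Lambda$ separating $A$ from $B$ would do so properly, so there is none. Lemma 1 and (3.2) give $\Gamma^\circ(A',B')\not\equiv0$ for some $A'\in\mathcal A$ and $B'\in\mathcal B$. Lemma 4 then gives $\Gamma^\circ(A,B)\not\equiv0$, and Lemma 3 extends this to every entry for general $m$. ∎

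**Proof of part (c).** Let the members of $\Delta$ be cliques of a minimal triangulation $\widetilde G$, so that $G\subseteq G_\Delta\subseteq\widetilde G$. We use a standard property of minimal triangulations (compare [9]): if $S$ is a clique of $\widetilde G$, then $G-S$ and $\widetilde G-S$ have the same components.

To see this, delete from $\widetilde G$ all edges between different components of $G-S$. The result contains $G$. It is triangulated, since it is obtained by gluing induced subgraphs of $\widetilde G$ along $S$. By minimality, no edge was deleted.

Thus a member of $\Delta$ separates $A$ from $B$ in $G$ exactly when it does so in $G_\Delta$. Now apply parts (a) and (b). ∎

### 3.5. Proof of Theorem 2

Two vertex sets *touch* if they intersect or are joined by an edge. A *bramble* is a collection of nonempty connected vertex sets that touch pairwise. Seymour and Thomas [10] proved that every graph $G$ has a bramble $\mathfrak B$ such that any set meeting all elements of $\mathfrak B$ has at least $\operatorname{tw}(G)+1$ vertices. Fix such a bramble.

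**Part (a).** We construct a clique $\Omega$ of the support graph that meets every element of $\mathfrak B$. If some member of $\Delta$ meets them all, it serves as $\Omega$, by Theorem 1(b).

Otherwise, for each $S\in\Delta$ there are elements of $\mathfrak B$ avoiding $S$, and they all lie in one component $K(S)$ of $G-S$. Any two of the sets $K(S)$ touch. Call $A\in\Delta$ *extreme* if $K(A)$ is minimal under inclusion among these sets and $A=N(K(A))$. Every minimal $K(S)$ equals $K(A)$ for the extreme set $A=N(K(S))\subseteq S$. Let $\Omega$ be the union of the extreme sets.

Suppose that some $Y\in\mathfrak B$ avoids $\Omega$. Choose $t\in Y$ and an extreme $A$ with $K(A)\subseteq K(\{t\})$. Then $t\in Y\subseteq K(A)\subseteq K(\{t\})$, which is impossible. Hence $|\Omega|\ge\operatorname{tw}(G)+1$.

Now take distinct $s,t\in\Omega$, and extreme sets $A\ni s$ and $B\ni t$. If $\{s,t\}\in\Delta$, Theorem 1(b) shows that $s$ and $t$ are adjacent in the support graph. Otherwise, partition $\Delta$ into the members containing $s$, those containing $t$, and the remainder $\Lambda$.

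We claim that no $S\in\Lambda$ separates $A$ from $B$. If one did, the connected set $K(S)$ would avoid $A$ or $B$, say $A$. Since $K(S)$ touches $K(A)$, it would be contained in $K(A)$, and minimality would give equality. Then
$$s\in A=N(K(A))=N(K(S))\subseteq S,$$
contradicting $S\in\Lambda$.

By Lemma 1 and (3.2),
$$\Gamma^\circ(A',B')\not\equiv0\quad\text{for some }A'\ni s,\ B'\ni t.\tag{3.4}$$
Lemma 3 shows that $s$ and $t$ are adjacent in the support graph for every $m$.

**Part (b).** Let $H$ join distinct $s$ and $t$ when $\Gamma(\{s\},\{t\})$ is not a structural zero. Take distinct $s,t\in\Omega$. If $\{s,v\}$ and $\{t,v\}$ lie in $\Delta$ for some vertex $v$, possibly $s$ or $t$, then Theorem 1(b) puts $s$ and $t$ at distance at most two in $H$. Otherwise (3.4), Lemma 4 and Lemma 3 show that they are adjacent in $H$.

If $H$ has maximum degree $d$, it follows that
$$\operatorname{tw}(G)+1\le|\Omega|\le1+d+d(d-1)=1+d^2.$$

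**Part (c).** We first prove the following claim: if $C$ is nonempty and connected and $N(C)\in\Delta$, then $N(C)\cup\{v\}\in\Delta$ for some $v\in C$.

Choose a maximal $T\subseteq N(C)$ such that $T\cup\{t\}\in\Delta$ for some $t\in C$. Suppose that there is a vertex $s\in N(C)\setminus T$. Among the admissible $t$, choose one nearest to $s$ in the subgraph induced by $C\cup\{s\}$.

The sets $T\cup\{s\}$ and $T\cup\{t\}$ lie in $\Delta$, but their union does not. Their block is therefore a structural zero, and by Theorem 1(b) some $S\in\Delta$ separates them properly in $G$. This set contains $T$, and hence contains neither $s$ nor $t$. It must then contain an interior vertex $v$ of a shortest path from $t$ to $s$ within $C\cup\{s\}$. Now $T\cup\{v\}\in\Delta$, contradicting the choice of $t$. This proves the claim.

For each such $C$, we now construct a triangulation of the subgraph induced by $C\cup N(C)$, in which $N(C)$ is a clique and all cliques lie in $\Delta$. We use induction on $|C|$. Take $v$ from the claim, and start with the complete graph on $N(C)\cup\{v\}$. Each component $C'$ of $C\setminus\{v\}$ has $N(C')\subseteq N(C)\cup\{v\}$, so the induction hypothesis applies to it. Glue its triangulation on along the clique $N(C')$.

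Applying this construction to the components of $G$, for which $N(C)=\varnothing$, completes the proof. ∎

## 4. Consequences for graph selection

### 4.1. The graphical Lasso on general graphs

Let $m=2$, and let $\widehat\Sigma$ be the sample covariance matrix of $n$ independent draws of $X$. Following [7], compute
$$\widehat\Theta\in\arg\min_{\Theta\succ0}\Big\{\operatorname{tr}(\widehat\Sigma\Theta)-\log\det\Theta+\lambda_n\sum_{s\ne t}|\Theta_{st}|\Big\},$$
and select the pairs with $|\widehat\Theta_{st}|>\tau_n$. Loh and Wainwright prove consistency for graphs with singleton separator sets and warn of inconsistency for other graphs. We can now identify the limit on every graph.

**Corollary 4.** *Fix $G$, and suppose that $\tau_n\to0$ and $(\lambda_n+n^{-1/2})/\tau_n\to0$. For almost every $\theta$, the selected graph equals $\overline G$ with probability tending to one.*

*Proof.* With probability tending to one, $\widehat\Sigma$ is positive definite and the minimizer exists. The optimality conditions give $\|\widehat\Theta^{-1}-\widehat\Sigma\|_{\max}\le\lambda_n$. Hence $\widehat\Theta=\operatorname{cov}(X)^{-1}+O_P(\lambda_n+n^{-1/2})$. Thresholding therefore recovers the support of $\operatorname{cov}(X)^{-1}$, which is given by Corollary 3. ∎

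In particular, for a 2-connected graph and almost every $\theta$, this procedure selects the complete graph with probability tending to one.

### 4.2. Nodewise regression

For graphs of degree at most $d$, Corollary 3 of [7] exposes the neighborhood of $s$ by using the statistics of all subsets of $V\setminus\{s\}$ of size at most $d$. None of these subsets can be omitted.

**Corollary 5.** *Let $2\le d\le p-2$, fix $s\in V$, and let $\Delta$ be a hierarchical family containing all singletons. Suppose that, for the pairwise model on every graph of maximum degree at most $d$, the block $\Gamma(\{s\},\{t\})$ is a structural zero for each nonneighbor $t\ne s$. Then $\Delta$ contains every $d$-element subset of $V\setminus\{s\}$.*

*Proof.* Given such a subset $U$, choose $t\notin U\cup\{s\}$. Take the graph whose edges join both $s$ and $t$ to every vertex of $U$. By Theorem 1(b), some member of $\Delta$ properly separates $\{s\}$ from $\{t\}$. That member contains $U$. ∎

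The nodewise method uses a different family for each vertex. Theorem 2(b) shows that this too is unavoidable: on bounded-degree graphs of growing treewidth, no single hierarchical family gives a bounded number of nonzero vertex blocks in every row.

## 5. Discussion

We have shown that a structural zero in the inverse of a hierarchical generalized covariance matrix always requires a separator whose indicator statistics are all present. For cliques of the graph or of a minimal triangulation, this requirement describes the generic support completely. For arbitrary families containing all singletons, it leads to a sharp lower bound in terms of treewidth.

Three questions remain. First, we have no exact criterion for families outside Theorem 1(c), and Example 3 shows that any such criterion must account for Euler characteristics. Second, we do not know whether the support graph always contains an entire triangulation of $G$, which would strengthen Theorem 2(a). Third, our theorems concern exact zeros. Under weak dependence the entries at nonedges may be small, and bounds on their size would show when thresholding at a fixed level still recovers the graph.

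## Appendix: Remaining proofs

**Proof of Corollary 1.** Order the maximal cliques $C_1,\dots,C_r$ so that each $C_i$ with $i\ge2$ is adjacent in a junction tree to an earlier one, with separator set $S_i$. Let $\mathcal F_C$ be the space of functions of $x_C$. Let $\Gamma_C$ be the inverse Gram matrix of $\{I_\alpha:[\alpha]\subseteq C\}$ under $q_\theta$, padded with zeros.

By conditional independence, $\mathcal F(\Delta)$ is the orthogonal sum of $\mathcal F_{C_1}$ and the spaces $\mathcal F_{C_i}\ominus\mathcal F_{S_i}$, $i\ge2$. So (3.1) gives
$$\Gamma^\Delta_{q_\theta}=\sum_{i=1}^r\Gamma_{C_i}-\sum_{i=2}^r\Gamma_{S_i}.$$
Apply (3.1) to the normalized indicators of the configurations of $x_C$. For $[\alpha]=A$ and $[\beta]=B$, this gives
$$\Gamma_C(\alpha,\beta)=(-1)^{|A|+|B|}\,\mathbf 1\{A\cup B\subseteq C\}\sum_y\frac1{\mathbb P(X_C=y_C)}.$$
Here $y$ ranges over the configurations with $y_s\in\{0,\alpha_s\}\cap\{0,\beta_s\}$ for all $s$.

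The maximal cliques containing $A\cup B$ form a subtree, whose edges are exactly those with separator set containing $A\cup B$. Root this subtree at a clique $C_*$, and pair each of its separator sets $S$ with the adjacent clique $C$ farther from the root. Since $\mathbb P(X_C=y_C)\le\mathbb P(X_S=y_S)$, each pair contributes a nonnegative amount to $(-1)^{|A|+|B|}\Gamma(\alpha,\beta)$. The root contributes at least $1/\mathbb P(X_{C_*}=0)\ge1/\mathbb P(X_{A\cup B}=0)$. ∎

**Proof of Corollary 2.** Under (ii) we have $G_\Delta=G$, and any two nonadjacent vertices are properly separated by a separator set. Theorem 1(a) gives (i).

Assume (i). By Theorem 1(b), no nonadjacent pair belongs to $\Delta$, so the members of $\Delta$ are cliques. By the same result, each nonadjacent pair is properly separated by a member of $\Delta$.

Suppose that $G$ has a chordless cycle of length at least four. A set properly separating two nonconsecutive vertices of the cycle contains an interior vertex of each of the two arcs between them. These two vertices are nonadjacent, so the set is not a clique. Hence $G$ is triangulated.

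Finally, let $S=C\cap C'$ be a separator set of a junction tree, and choose $s\in C\setminus S$ and $t\in C'\setminus S$. These vertices are nonadjacent, and every vertex of $S$ is adjacent to both. The member of $\Delta$ that properly separates them contains $S$, so $S\in\Delta$. ∎

**Proof of Corollary 3.** Adjacent vertices cannot be properly separated. By Menger's theorem, two nonadjacent vertices are properly separated by a set of size at most one exactly when they lie on no common cycle. Apply Theorem 1(c). ∎

**Verification of Example 3.** Let $U_i$ and $W_i$ be the standardized versions of $X_{u_i}$ and $X_{v_i}$, with correlation $r_i$. The sets $T_\varnothing$ and $T_{[k]}$ are maximal in $\Delta$. By (3.1), changing to the basis of products of standardized variables therefore multiplies their entry by a positive factor.

Put $Y_F=\prod_{i\in F}W_i\prod_{i\notin F}U_i$. The $k$ pairs are independent, so a product omitting both ends of some edge is orthogonal to every $Y_F$. The entry in question is thus a nonzero multiple of the coefficient of $Y_\varnothing$ in the projection of $Y_{[k]}$ onto $\operatorname{span}\{Y_F:F\in\mathcal K\}$.

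The variables $Z_F=\prod_{i\in F}(W_i-r_iU_i)\prod_{i\notin F}U_i$ are orthogonal, and those with $F\in\mathcal K$ span the same space. Moreover,
$$Y_{[k]}=\sum_{F\subseteq[k]}\Big(\prod_{i\notin F}r_i\Big)Z_F.$$
The projection keeps the terms with $F\in\mathcal K$, and the coefficient of $Y_\varnothing$ in $Z_F$ is $\prod_{i\in F}(-r_i)$. The required coefficient is therefore
$$r_1\cdots r_k\sum_{F\in\mathcal K}(-1)^{|F|}.$$
Since the $r_i$ can all be nonzero, the claim follows. ∎

## References

[1] Friedman, J., Hastie, T. and Tibshirani, R. (2008). Sparse inverse covariance estimation with the graphical lasso. *Biostatistics* **9** 432–441.

[2] Haslbeck, J. M. B. and Waldorp, L. J. (2015). Structure estimation for mixed graphical models in high-dimensional data. arXiv:1510.05677.

[3] Helton, J. W., Lasserre, J. B. and Putinar, M. (2008). Measures with zeros in the inverse of their moment matrix. *Ann. Probab.* **36** 1453–1471.

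[4] Kim, B., Liu, S. and Kolar, M. (2019). Two-sample inference for high-dimensional Markov networks. arXiv:1905.00466.

[5] Kuna, T. and Tsagkarogiannis, D. (2016). Convergence of density expansions of correlation functions and the Ornstein–Zernike equation. arXiv:1611.01716.

[6] Lauritzen, S. L. (1996). *Graphical Models*. Oxford Univ. Press.

[7] Loh, P.-L. and Wainwright, M. J. (2013). Structure estimation for discrete graphical models: Generalized covariance matrices and their inverses. *Ann. Statist.* **41** 3022–3049.

[8] Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the lasso. *Ann. Statist.* **34** 1436–1462.

[9] Parra, A. and Scheffler, P. (1997). Characterizations and algorithmic applications of chordal graph embeddings. *Discrete Appl. Math.* **79** 171–188.

[10] Seymour, P. D. and Thomas, R. (1993). Graph searching and a min-max theorem for tree-width. *J. Combin. Theory Ser. B* **58** 22–33.

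[11] Tao, J., Li, B. and Xue, L. (2021). An additive graphical model for discrete data. arXiv:2112.14674.

[12] Zhou, S. and Zhang, K. (2026). Binary expansion group intersection network. arXiv:2603.24763.
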